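# Forecasting Spatial Point Processes: Calibration from One Realization with Sharp Out-of-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial point process is observed once over $R$ regions, and we wish to predict the regional counts in a future period that is $t$ times as long. We prove that the prediction sets of any method can be calibrated from this single realization, for every Poisson or Cox process and with no assumption on its intensity. For cross-fitted or local methods, the smallest achievable calibration error is $R^{-1/(2(1+t))}$ up to logarithmic factors, uniformly in $t$. It is attained by a conformal procedure with signed Laguerre weights. A second procedure calibrates any method, however unstable, without withholding data from the final fit. It follows that calibrating all methods is possible exactly when $t=o(\ln R)$.

## 1 Introduction

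Maps of crimes, disease cases or species records are often used to predict how many events each region will see next. A common tool is the log-Gaussian Cox process [2], whose intervals can be relied on when its model for the intensity is adequate. Osama, Zachariah and Stoica [1] asked for intervals that remain reliable and informative when the model is wrong. They obtained coverage by conformal prediction [3], assuming that the (region, count) pairs and the test pair are independent draws from one distribution. A map does not supply such a sample. It gives one count per region, and each future count shares its unknown mean with a count already used in the fit. Extensions of conformal prediction to dependent data rely on conditions such as local exchangeability or mixing [4, 5].

The Poisson structure of the counts offers other routes. The conditional binomial interval [6] is valid for every intensity, but it ignores all other regions. At large counts it is $\sqrt{1+t}$ times longer than the interval based on the true intensity. Hudson's identity [7] and the coupled bootstrap [8] estimate the expected error of any method under Bregman losses, and coverage is not such a loss. Thinning [9] creates a training and a test period, but both have a lower intensity than the periods of interest. Average coverage, a criterion going back to Wahba [10], has been secured for linear shrinkage intervals [11], and Stein-type estimates have been extended to parametric families of threshold rules [12]. To our knowledge, no earlier result calibrates the forecasts of a general spatial method or determines how far ahead this can be done.

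We answer both questions:

- any cross-fitted or local method can be calibrated with error $R^{-1/(2(1+t))}$, up to a logarithmic factor, uniformly over all intensities;
- no procedure improves this exponent, for any $t>0$;
- any method at all, fitted to the entire pattern, can be calibrated with error $CR^{-c/(1+t)}$ using about $\sqrt R$ refits;
- hence the forecast horizon can grow as $o(\ln R)$ times the observation period, and no faster.

The closest mathematical precedent is the prediction of unseen species [13, 14], where a logarithmic horizon also appears. That problem concerns one fixed functional, whose error exponent is $\min\{1/2,1/(1+t)\}$ [15]. Our exponent is smaller for every $t>0$ and has no transition at $t=1$. It corresponds to the polynomial rates known in supersmooth Gaussian deconvolution [16].

*Notations:* $p_\mu(k)$ is the Poisson probability mass function with mean $\mu$, $\mathcal I(\cdot)$ is the indicator function, and $s=1+t$. Positive absolute constants $c,C$ may change from line to line.

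## 2 Problem formulation

A domain is partitioned into regions $\mathcal X_1,\dots,\mathcal X_R$. We observe a Poisson process $X$ with unknown integrable intensity $\lambda$. Let $Y_r$ be its count in region $r$, and let $\mu_r=\int_{\mathcal X_r}\lambda$. The future counts
$$Y'_r\sim\mathrm{Poisson}(t\mu_r),\qquad r=1,\dots,R,$$
are independent of each other and of $X$, and $t>0$ is known. The intensity need not be smooth, bounded or stationary. Our upper bounds are uniform in $\lambda$, so by conditioning they hold for every Cox process whose intensity persists over the two periods.

A *method* is a measurable real score $e_r(X;k)$ that measures how implausible the future count $k$ is in region $r$. Examples are an absolute residual, as in [1], and the negative of a posterior predictive probability. A threshold $q$ gives the prediction sets
$$\Lambda_r(q)=\{k:e_r(X;k)\le q\},$$
which can be divided by $t|\mathcal X_r|$ to obtain the intensity scale of [1]. The fraction of regions that will be covered is
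$$F(q)=\frac1R\sum_{r=1}^R\mathcal I\big(Y'_r\in\Lambda_r(q)\big).$$
Someone who could see the future would use the $(1-\alpha)$-quantile of $F$. For $\alpha\in(0,1)$, we measure a threshold $\hat q$, computed from $X$ and independent randomness, by its *calibration error*
$$\mathrm{err}_\alpha(\hat q)=\mathrm{dist}\big(1-\alpha,\ [F(\hat q-),F(\hat q)]\big).$$

A small error makes the sets both reliable and informative. Suppose that a procedure has $\mathbb E\,\mathrm{err}\le\Delta<\alpha$ at every level, and run it at level $\alpha-\Delta$. For a uniformly drawn region $r$, we obtain the finite-sample guarantee
$$\Pr\{Y'_r\in\Lambda_r(\hat q)\}=\mathbb EF(\hat q)\ge1-\alpha .$$
Moreover, $\mathrm{err}_\alpha(\hat q)\le\delta$ places $\hat q$ between the $(1-\alpha-\delta)$- and $(1-\alpha+\delta)$-quantiles of the future scores. The sets are therefore essentially the smallest that the method could have used in hindsight.

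## 3 Inference method

Both of our procedures form the distribution function $\hat F$ of a finite signed measure of total mass one, and return
$$\hat q=\inf\{q:\hat F(q)\ge1-\alpha\},\qquad\text{so that}\qquad \hat F(\hat q-)\le1-\alpha\le\hat F(\hat q).\tag{1}$$

### 3.1 Signed conformal weights

Call a method *$K$-fold* if the regions are divided in advance into $K$ groups such that, for $r$ in a group $G$, the score depends on $X$ only through $Y_r$ and the pattern outside $G$. We write $e_r(j,k)$ for the score when $Y_r$ is set to $j$.

Any learner that accepts missing regions can be made $K$-fold: fit it to the data outside $G$, augmented by the pair $(r,j)$. This is the kind of refit used in [1, Algorithm 1]. A method that uses only the counts within a fixed distance on a regular grid is already $K$-fold, with $K$ independent of $R$.

Given $Y_r+Y'_r=k$, the count $Y_r$ is binomial with success probability $1/s$. So, conditionally on the pattern outside $G$,
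$$\Pr\{Y'_r\in\Lambda_r(q)\}=\sum_{k\ge0}p_{s\mu_r}(k)f_r(q;k),\qquad f_r(q;k)=\sum_{j=0}^k\binom kj\frac{t^{k-j}}{s^k}\,\mathcal I\big(e_r(j,k-j)\le q\big).\tag{2}$$
The function $f_r$ is known. What we need is an estimate of the distribution $p_{s\mu}$ from one draw of $p_\mu$, with small bias for all $\mu$.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $L_k$ the Laguerre polynomials, define
$$w(y,k)=\int_0^\infty\chi(u-U)\,e^{-u}L_k(u)L_y(su)\,du .\tag{3}$$
Without the cutoff, these are the unbiased weights $\binom yks^k(1-s)^{y-k}$ behind the Good–Toulmin estimator [13]. Their absolute sum $(2s-1)^y$ is unbounded in $y$. The cutoff removes this growth.

**Lemma 1.** *Let $s,U\ge1$. For all $y$ and all $\mu\ge0$, we have $\sum_kw(y,k)=1$ and*
$$\sum_k\Big|\sum_y p_\mu(y)w(y,k)-p_{s\mu}(k)\Big|\le C\sqrt U\,e^{-U/2},\tag{4}$$
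$$\sum_k|w(y,k)|\le C\sqrt{sU}\,e^{(s-1)(U+1)/2}.\tag{5}$$

The proof is in the Appendix. It uses the correspondence between Poisson laws, Laguerre functions and Bessel functions that is familiar from quantum optics [17].

> **Algorithm 1: Signed conformal calibration**
>
> 1. **Input:** pattern $X$, a $K$-fold method, horizon $t$, level $\alpha$.
> 2. Set $U=s^{-1}\ln(R/K)-2$.
> 3. Form $\hat F(q)=R^{-1}\sum_r\sum_kw(Y_r,k)f_r(q;k)$.
> 4. **Output:** the sets $\Lambda_r(\hat q)$, with $\hat q$ from (1).

**Theorem 1.** *Let $\varepsilon=(K/R)^{1/(2(1+t))}\le e^{-3/2}$. For every intensity and every $K$-fold method,*
$$\boxed{\ \mathbb E\,\mathrm{err}_\alpha(\hat q)\ \le\ \mathbb E\sup_q|\hat F(q)-F(q)|\ \le\ C\varepsilon\sqrt{\ln(e/\varepsilon)}\ }$$

Thus the whole future coverage curve can be estimated from present data. For $\varepsilon>e^{-3/2}$, the bound on the calibration error holds for any threshold, since the error is at most one.

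#### 3.1.1 Proof of theorem

The first inequality follows from (1). The condition on $\varepsilon$ gives $U\ge1$. Let $B_0$ and $B_1$ be the right-hand sides of (4) and (5).

Fix a group $G$ and condition on the pattern outside it. The functions $e_r(\cdot,\cdot)$ for $r\in G$ are then fixed, and the pairs $(Y_r,Y_r')$ are independent. By (2) and (4), the $r$th summands of $\hat F(q)$ and $F(q)$ have conditional means within $B_0$ of each other, for all $q$.

For independent random nondecreasing right-continuous functions $H_1,\dots,H_n:\mathbb R\to[0,1]$, the Appendix shows that
$$\mathbb E\sup_q\Big|\sum_i\big(H_i(q)-\mathbb EH_i(q)\big)\Big|\le4\sqrt n.\tag{6}$$
The summands of $F$ are such functions. After splitting $w$ into its positive and negative parts, each summand of $\hat F$ is $B_1$ times a difference of two such functions. Adding over the groups and using $\sum_G\sqrt{|G|}\le\sqrt{KR}$ gives
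$$\mathbb E\sup_q|\hat F-F|\le B_0+(8B_1+4)\sqrt{K/R}.$$
Our choice of $U$ gives $e^{-U/2}=e\varepsilon$ and
$$\sqrt s\,e^{(s-1)(U+1)/2}\sqrt{K/R}=\sqrt s\,e^{-(s-1)/2}\,\varepsilon\le\varepsilon .$$
Since $\sqrt{K/R}\le\varepsilon$ and $U\le2\ln(1/\varepsilon)$, the theorem follows. ∎

### 3.2 Calibration without held-out regions

Now let the score be an arbitrary function of the pattern, including the exact locations of its points. Deleting one point may change every prediction set, so the independence used above is lost. In supervised learning with a fixed sample size, such instability can make out-of-sample performance impossible to estimate [18].

Our approach uses the fact that deleting some points from one random region barely changes the law of the pattern, much as in sample amplification [19]. Each deletion gives an unbiased test of a prediction about the $\mu_r$, by a version of Hudson's identity [7]. We correct an estimate along the directions in which it fails these tests, an idea taken from [20, 21].

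Let $D\ge2$ be even and $W=AD$, where $A$ is a large absolute integer. For a count $y$ and $1\le j\le D$, put
$$h(y)=\Big\lfloor\sqrt{\tfrac{y+W}{W}}\Big\rfloor,\qquad z(y,\mu)=\Big(\frac{\mu}{y+W}\Big)^{h(y)},\qquad T_j(y)=y+jh(y),\qquad b_j(y)=\prod_{i=1}^{jh(y)}\frac{y+W}{y+i}.$$
The map $T_j$ is strictly increasing, and
$$p_\mu(T_j(y))=b_j(y)\,z(y,\mu)^j\,p_\mu(y).\tag{7}$$
The next lemma, proved in the Appendix, approximates the future distribution by a polynomial in $z$.

**Lemma 2.** *There are numbers $c_j(y,k)$, $0\le j\le D$, not depending on $\mu$, with*
$$\sum_kc_j(y,k)=\mathcal I(j=0),\qquad\sum_{j,k}|c_j(y,k)|\le e^W,$$
*and the following property. For $\mu\ge0$, let $Y\sim p_\mu$, $z=z(Y,\mu)$ and $\bar z=\min(z,e^2)$. Then*
$$\beta=\sum_k\Big|\sum_jc_j(Y,k)z^j-p_{t\mu}(k)\Big|+\sum_{j,k}|c_j(Y,k)|\,(z^j-\bar z^j)$$
*satisfies $\mathbb E\beta^2\le Ce^{-cW/s}$. Moreover, $e^{-W}\le b_j\le e^W$ and $\mathbb Ez^{2j}\le3e^W$ for $1\le j\le D$.*

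The procedure maintains an array $M\in[0,e^{2D}]^{R\times D}$, in which $M_{rj}$ stands in for the unknown $z_r^j=z(Y_r,\mu_r)^j$. Let $\Pi$ denote clipping to this box. Let $\langle a,M\rangle=R^{-1}\sum_r\sum_{j=1}^Da_{rj}M_{rj}$, with associated norm $\|\cdot\|$. We need two operations.

**Fit.** Given a pattern $X$ and an array $M$, set
$$\hat F(q)=\frac1R\sum_{r,k}\Big[c_0(Y_r,k)+\sum_{j=1}^Dc_j(Y_r,k)M_{rj}\Big]\mathcal I\big(e_r(X;k)\le q\big)$$
and define $\hat q(X,M)$ by (1). Take the smallest $\theta\in[0,1]$ with $\theta\hat F(\hat q)+(1-\theta)\hat F(\hat q-)=1-\alpha$, and put
$$f_r(k)=\mathcal I\big(e_r(X;k)<\hat q\big)+\theta\,\mathcal I\big(e_r(X;k)=\hat q\big),\qquad a_{rj}(X,M)=\sum_kc_j(Y_r,k)f_r(k).$$
By construction,
$$R^{-1}\textstyle\sum_ra_{r0}+\langle a,M\rangle=1-\alpha.\tag{8}$$

**Delete.** Draw $(I,J)$ uniformly from $\{1,\dots,R\}\times\{1,\dots,D\}$. If $Y_I=T_J(y)$ for some $y$, delete $Jh(y)$ uniformly chosen points of region $I$ and set $V=D/b_J(y)$. Otherwise delete nothing and set $V=0$. Call the resulting pattern $X^-$.

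> **Algorithm 2: Calibration by deletion**
>
> 1. **Input:** pattern $X$, any method, horizon $t$, level $\alpha$.
> 2. Set $\eta=R^{-1/4}$ and $n_0=\lceil\sqrt R\rceil$. Draw $n$ uniformly from $\{0,\dots,n_0-1\}$.
> 3. Set $X_n=X$. For $i=n,\dots,1$, set $X_{i-1}=X_i^-$ and record $(I_i,J_i,V_i)$.
> 4. Set $M=0$. For $i=1,\dots,n$, compute $a=a(X_{i-1},M)$ and update $M\leftarrow\Pi\big[M+\eta\,(V_ia_{I_iJ_i}-\langle a,M\rangle)\,a\big]$.
> 5. **Output:** the sets $\Lambda_r(\hat q)$, with $\hat q=\hat q(X,M)$.

**Theorem 2.** *Let $D=2\lfloor c_0\ln R\rfloor$ for a small absolute constant $c_0$. For every intensity, every method and every $t>0$,*
$$\boxed{\ \mathbb E\,\mathrm{err}_\alpha(\hat q)\le C\,R^{-c/(1+t)}\ }$$

If $R$ is so small that $D=0$, any threshold satisfies the bound.

The reported sets come from the method's own fit to all the data, and only the threshold is changed. Parameters such as the regularization exponent in [1] may therefore be tuned on $X$ in any way. Likewise, highest-probability predictive sets of a Bayesian model, cut at a common level, remain such sets. When that model is correct, they have the smallest total size for their posterior average coverage.

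#### 3.2.1 Proof of theorem

Given the counts, the points of each region are independent and identically distributed, and uniform deletion preserves this. Hence (7) gives, for bounded functions $H_{rj}$ and $H$,
$$\mathbb E\big[VH_{IJ}(X^-)\big]=\frac1R\sum_{r}\sum_{j=1}^D\mathbb E\big[z_r^jH_{rj}(X)\big],\qquad \mathbb EH(X^-)=\mathbb E\Big[H(X)\frac1R\sum_r\rho_r\Big],\tag{9}$$
where
$$\rho_r=\frac1D\sum_{j=1}^D\Big[b_j(Y_r)z_r^j+\mathcal I\big(Y_r\notin\text{range of }T_j\big)\Big].$$
The $\rho_r$ are independent with mean one, and $\mathbb E\rho_r^2\le e^{CW}$ by Lemma 2. By the Cauchy–Schwarz inequality,
$$|\mathbb EH(X^-)-\mathbb EH(X)|\le\|H\|_\infty\, e^{CW}R^{-1/2}.\tag{10}$$

Let $M_n(X)$ be the array produced by steps 3 and 4 for a given $n$. Then $M_{n+1}(X)$ is one update of $M_n(X^-)$, and the randomness inside $M_n(\cdot)$ is independent of $X$ and of the first deletion. We may condition on that randomness when applying (9) and (10).

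Define arrays $v(X)$ and $\bar v(X)$ by $v_{rj}=z_r^j$ and $\bar v_{rj}=\bar z_r^j$. Write $a_n(X)=a(X,M_n(X))$ and
$$\Psi_n=\mathbb E\|M_n(X)-\bar v(X)\|^2,\qquad \gamma_n(X)=\langle a_n(X),\,M_n(X)-\bar v(X)\rangle .$$
The arrays $\bar v(X)$ and $\bar v(X^-)$ lie in the box and differ in at most one row. The map $\Pi$ is nonexpansive, and $V$, $|a_{rj}|$, $\|a\|$ and $\|M\|$ are at most $e^{CW}$. Expanding the square therefore gives
$$\|M_{n+1}(X)-\bar v(X)\|^2\le\|M_n-\bar v\|^2+2\eta\big(V(a_n)_{IJ}-\langle a_n,M_n\rangle\big)\gamma_n+e^{CW}(\eta^2+R^{-1}),$$
where $M_n,\bar v,a_n,\gamma_n$ on the right are evaluated at $X^-$.

Take expectations, using (9) for the term containing $V$ and (10) for the others. This yields
$$\Psi_{n+1}\le\Psi_n+2\eta\,\mathbb E\big[\langle a_n,v-M_n\rangle\gamma_n\big]+e^{CW}(\eta^2+R^{-1/2}),$$
with everything now evaluated at $X$.

Let $\bar\beta$ be the average over the regions of the variables $\beta$ in Lemma 2. Then $\langle a_n,v-M_n\rangle=\zeta-\gamma_n$, where $\zeta=\langle a_n,v-\bar v\rangle$ satisfies $|\zeta|\le\bar\beta$. Also, $2(\zeta-\gamma_n)\gamma_n\le\zeta^2-\gamma_n^2$. Summing over $n$ and using $\Psi_0\le e^{CW}$, we obtain
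$$\frac1{n_0}\sum_{n<n_0}\mathbb E\gamma_n^2\le\mathbb E\bar\beta^2+e^{CW}R^{-1/4}.\tag{11}$$

Finally, consider the functions $f_r$ of the last fit. The number $R^{-1}\sum_rf_r(Y'_r)$ lies in $[F(\hat q-),F(\hat q)]$. Given $X$ and the algorithm's randomness, its standard deviation is at most $R^{-1/2}$. Its conditional mean is within $\bar\beta$ of $R^{-1}\sum_ra_{r0}+\langle a,\bar v\rangle$, which equals $1-\alpha-\gamma_n$ by (8). Thus (11) and Lemma 2 give
$$\mathbb E\,\mathrm{err}_\alpha(\hat q)\le Ce^{-cW/s}+e^{CW}R^{-1/8}.$$
Choosing $c_0$ so small that $e^{CW}\le R^{1/16}$ completes the proof. ∎

## 4 Limits of calibration

The exponent in Theorem 1 cannot be improved, even for a very simple method. Consider the one-fold score $e_r(j,k)=j+k$. It places a common upper bound on each region's total over the two periods, so its prediction sets are the intervals $[0,q-Y_r]$.

**Theorem 3.** *Let $\varepsilon=R^{-1/(2(1+t))}$ and $\kappa=\min(\alpha,1-\alpha)$. For this score and every threshold $\hat q$, possibly randomized,*
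$$\boxed{\ \sup_\lambda\mathbb E\,\mathrm{err}_\alpha(\hat q)\ \ge\ \frac{c\,\kappa\,\varepsilon}{\ln(e/\varepsilon)}-R^{-1/2}\ }$$

Combining the three theorems gives the following.

**Corollary.** *Fix $\alpha$ and let $R\to\infty$.*

1. *For fixed $K$ and $t>0$, the minimax calibration error, in the worst case over $K$-fold methods, is $R^{-1/(2(1+t))+o(1)}$.*
2. *For a horizon $t=t_R$, all methods can be calibrated with uniformly vanishing error if and only if $t_R=o(\ln R)$.*

Two variants follow from the same proofs. First, if $t\ge1$ and a $K$-fold score ignores the region's own count, we can take $s=t$ and $f_r(q;k)=\mathcal I(e_r(k)\le q)$. The sharp exponent is then $1/(2t)$, and the plain intervals $[0,q]$ are a hardest case.

Second, Theorems 1 and 2 allow known region-specific horizons $t_r\le t$, which model unequal sampling effort. In (2), split $k$ multinomially with probabilities $(1,t_r,t-t_r)/s$ and discard the third part. In Lemma 2, use $t_r$ for region $r$.

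### 4.1 Proof of theorem

We use Le Cam's method. We first construct two priors for a Gaussian location problem and then embed them in the Poisson model.

**The priors.** Let $\Omega=\sqrt{\ln R+A_0s}$ for a large absolute constant $A_0\ge1$, and let $b=s/\Omega$. Then $1/\Omega\le b\le\sqrt s\le\Omega$. Let $g(x)=(1-\cos bx)/(\pi bx^2)$, a probability density with Fourier transform $(1-|\xi|/b)_+$. Put $g_1(x)=g(x)\sin((\Omega+b)x)$, so that
$$\int\sin(\xi x)g_1(x)\,dx=\tfrac12\big(1-|\xi-\Omega-b|/b\big)_+,\qquad\xi>0.\tag{12}$$
With $g_0$ the Cauchy density of scale $\Omega$, the functions $\pi_\pm=(g_0+g\mp g_1)/2$ are probability densities.

**The present cannot separate them.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $d=g_1*\varphi$. By (12), the Fourier transform $\hat d$ is Lipschitz and vanishes on $[-\Omega,\Omega]$. Elsewhere, $|\hat d|\le e^{-\xi^2/2}$ and $|\hat d'|\le2|\xi|e^{-\xi^2/2}$ almost everywhere. Since $\pi_\pm*\varphi(x)\ge c\,\Omega/(\Omega^2+x^2)$, Plancherel's identity gives
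$$\chi^2(\pi_+*\varphi\,\|\,\pi_-*\varphi)\le C\big(\Omega\|\hat d\|_2^2+\Omega^{-1}\|\hat d'\|_2^2\big)\le Ce^{-\Omega^2}\le Ce^{-A_0}/R .$$
For large $A_0$, the $R$-fold products are thus within total variation distance $1/4$.

**The future separates them.** We have
$$\Phi(\sqrt s\,x)-\tfrac12=\frac1\pi\int_0^\infty\sin(\xi x)\,e^{-\xi^2/(2s)}\,\frac{d\xi}\xi .$$
Fubini's theorem applies because $\ln(2+|x|)$ is integrable against $g$. By (12), $\int\Phi(-\sqrt s\,x)\pi_\pm(x)\,dx=\frac12\pm\tau$, where
$$\tau=\frac1{4\pi}\int_\Omega^{\Omega+2b}\Big(1-\frac{|\xi-\Omega-b|}b\Big)e^{-\xi^2/(2s)}\frac{d\xi}{\xi}\ \ge\ \frac{s}{12\pi\Omega^2}\,e^{-\Omega^2/(2s)-4}\ \ge\ \frac{c\,\varepsilon}{\ln(e/\varepsilon)} .$$

**The embedding.** Keep $R$ and $t$ fixed and let $n\to\infty$. Take the intensity constant within each region, so that only the counts are informative. Under $P_\pm$, draw the means independently as
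$$\mu_r=\begin{cases}0&\text{with probability }1-\alpha-\kappa/2,\\ 2n&\text{with probability }\alpha-\kappa/2,\\ (n+x\sqrt n)_+,\ \ x\sim\pi_\pm,&\text{with probability }\kappa.\end{cases}$$
In the third case, add independent uniform noise on $[0,1)$ to $Y_r$, subtract $n$ and divide by $\sqrt n$. This loses no information. For fixed $x$, the result converges in total variation to $N(x,1)$, by the local limit theorem and Scheffé's lemma. Dominated convergence extends this to the mixtures. The first two cases are common to both priors, so the laws of $X$ under $P_+$ and $P_-$ are within distance $1/2$ for large $n$.

Put $q_0=sn$. By the central limit theorem, $\mathbb E_\pm F(q_0)\to1-\alpha\pm\kappa\tau$. The standard deviation of $F(q_0)$ is at most $1/(2\sqrt R)$. If $\hat q\le q_0$, the calibration error is at least $1-\alpha-F(q_0)$. If $\hat q>q_0$, it is at least $F(q_0)-(1-\alpha)$. Therefore
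$$\mathbb E_-\mathrm{err}_\alpha+\mathbb E_+\mathrm{err}_\alpha\ge(\kappa\tau-o(1))\big[P_-(\hat q\le q_0)+P_+(\hat q>q_0)\big]-R^{-1/2}.$$
The bracket is at least $1/2$, which proves the theorem. ∎

## 5 Conclusion

One realization of a Poisson or Cox process suffices to calibrate the forecasts of any spatial method, whatever the intensity, up to a horizon of $o(\ln R)$ observation periods. For cross-fitted and local methods, the exact error exponent is $1/(2(1+t))$.

The guarantees concern coverage averaged over the observed regions, and they require the intensity to persist between the periods. The lower bound uses large counts, so faster rates may hold when the means are bounded. For unrestricted methods, we have determined the exponent only up to an absolute factor. We have not optimized the constants or evaluated the algorithms numerically.

## Appendix

### Laguerre functions

We use the following facts from [22, Chapters 5 and 7]. The functions $\ell_k(u)=e^{-u/2}L_k(u)$ form an orthonormal basis of $L^2(0,\infty)$, with $|\ell_k|\le\ell_k(0)=1$. They satisfy $\mathcal N\ell_k=k\ell_k$, where
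$$\mathcal N\phi=-(u\phi')'+(u/4-1/2)\phi .$$
With $J_0$ the Bessel function,
$$\sum_kp_m(k)L_k(u)=J_0(2\sqrt{mu}),\qquad\text{and hence}\qquad p_m(k)=\int_0^\infty\ell_k(u)e^{-u/2}J_0(2\sqrt{mu})\,du.\tag{13}$$

In this and the next two subsections, $\|\cdot\|$ is the $L^2$ norm. Let $\phi\in C^2[0,\infty)$ be nonzero and decay exponentially together with its first two derivatives, and put $\phi_k=\int\phi\,\ell_k$. For real $m$, integration by parts shows that $(\mathcal N-m)\phi$ has coefficients $(k-m)\phi_k$. For $S\ge1$ we have $\sum_k(1+(k-m)^2/S^2)^{-1}\le5S$. The Cauchy–Schwarz inequality with $S=1+\|(\mathcal N-m)\phi\|/\|\phi\|$ now gives the Carlson-type inequality
$$\Big(\sum_k|\phi_k|\Big)^2\le10\,\|\phi\|\,\big(\|\phi\|+\|(\mathcal N-m)\phi\|\big).\tag{14}$$
We apply it to products, for which
$$(\mathcal N-m)(\psi G)=\psi\big[-(uG')'-mG\big]-2u\psi'G'+\big[(u/4-1/2)\psi-(u\psi')'\big]G.\tag{15}$$

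### Bias of the weights

We prove (4). Put $m=s\mu$, $G(u)=J_0(2\sqrt{mu})$ and $\psi(u)=(1-\chi(u-U))e^{-u/2}$. By (3) and (13), the differences $p_{s\mu}(k)-\sum_yp_\mu(y)w(y,k)$ are the coefficients of $\phi=\psi G$.

Bessel's equation reads $-(uG')'=mG$, so the first term of (15) vanishes. The standard bounds $|J_0(x)|,|J_1(x)|\le C(1+x)^{-1/2}$ give
$$|G|\le C(1+mu)^{-1/4},\qquad|uG'|\le C(1+mu)^{1/4}.$$
The function $\psi$ and its first two derivatives vanish below $U$ and are bounded by $Ce^{-u/2}$. With $\omega=(1+mU)^{1/4}\ge1$, it follows that
$$\|\phi\|\le Ce^{-U/2}/\omega,\qquad\|(\mathcal N-m)\phi\|\le Ce^{-U/2}(\omega+U/\omega).$$
Inequality (14) now gives (4).

### Size of the weights

We first show that, for $\ell=\ell_y$ and every $T>0$,
$$\int_0^T\ell^2\,dx\ \int_0^Tx^2\ell'^2\,dx\le CT^2.\tag{16}$$
Put $\nu=4y+2$, so that $(x\ell')'=-(\nu-x)\ell/4$. Integration by parts gives $\int_0^\infty x\ell'^2\le\nu/4$, which proves (16) for $T>\nu/2$. For $T\le\nu/2$, it suffices to show that
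$$|\ell(x)|\le C(\nu x)^{-1/4},\qquad|x\ell'(x)|\le C(\nu x)^{1/4},\qquad 0<x\le\nu/2.\tag{17}$$

For $x\le1/\nu$, this follows from $|\ell|\le1$ and $|x\ell'|\le\nu x/4$. For larger $x$ we use Sonin's argument. The function $Z(\rho)=\sqrt\rho\,\ell(\rho^2)$ satisfies $Z''+QZ=0$, where $Q=\nu-\rho^2+1/(4\rho^2)$ is decreasing. Hence $Z'^2+QZ^2$ is nonincreasing. With $x=\rho^2$ we have $Z'=\rho^{-1/2}(\ell/2+2x\ell')$, so $Z'^2+QZ^2\le3\sqrt\nu$ at $x=1/\nu$. Since $Q\ge\nu/2$ for $x\le\nu/2$, (17) follows.

The weights $w(y,k)$ are the coefficients of $\phi=\psi G$, where now
$$\psi(u)=\chi(u-U)e^{(s-1)u/2},\qquad G(u)=\ell_y(su).$$
Put $E=e^{(s-1)(U+1)/2}$. Then $|\psi^{(i)}|\le Cs^iE$ for $i\le2$, and
$$-(uG')'-syG=(s/2-s^2u/4)G.$$
Take the norms of $G$ and $uG'$ on $[0,U+1]$. Orthonormality gives $\|G\|^2\le1/s$, and (16) with $T=s(U+1)$ gives $\|G\|\,\|uG'\|\le CU$. By (14) and (15) with $m=sy$,
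$$\Big(\sum_k|w(y,k)|\Big)^2\le CE^2\big(s^2U\|G\|^2+s\|G\|\,\|uG'\|\big)\le CE^2sU.$$
This is (5). The expansion of $\phi$ therefore converges uniformly, and evaluating it at zero gives $\sum_kw(y,k)=\phi(0)=1$. This completes the proof of Lemma 1.

### Uniform deviation of monotone functions

To prove (6), write $H_i(q)=\Pr(S_i\le q\mid H_i)$, where $S_i\in[-\infty,\infty]$ and the pairs $(H_i,S_i)$ are independent. By Jensen's inequality and symmetrization, the left side of (6) is at most
$$2\,\mathbb E\sup_q\Big|\sum_i\sigma_i\,\mathcal I(S_i\le q)\Big|,$$
with independent random signs $\sigma_i$. After sorting the $S_i$, the supremum is bounded by the maximum absolute value of a simple random walk of length $n$. By Doob's inequality, its mean is at most $2\sqrt n$.

### Polynomial approximation

We prove Lemma 2. Write $\sigma=y+W$, $h=h(y)$ and $\delta=|\sqrt\mu-\sqrt y|$. Note that $\sqrt W\le\sqrt\sigma/h\le2\sqrt W$.

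**Moments.** For $y=Y\sim p_\mu$, Chernoff's bound and the inequality $y\ln(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give $\Pr(\delta\ge x)\le2e^{-x^2}$. Also, $\sqrt{\mu/\sigma}\le1+\delta/\sqrt\sigma$. Hence
$$\mathbb Ee^{\delta^2/2}\le3,\qquad z\le e^{2\delta/\sqrt W}.\tag{18}$$
Since $4D\delta/\sqrt W\le\delta^2/2+8D^2/W$, we get $\mathbb Ez^{2j}\le3e^W$ for $A\ge3$. Furthermore,
$$b_j\le\prod_{i\le W}\frac Wi\le e^W,\qquad \frac1{b_j}\le\Big(1+\frac{jh}\sigma\Big)^{jh}\le e^{D^2/W}\le e^W.$$

**Range of $z$.** Put $z_0=0$ if $h=1$ and $z_0=e^{-6}$ if $h\ge2$. If $\delta\le\sqrt W$, then $z\in[z_0,e^2]$. The upper bound follows from (18). For the lower bound when $h\ge2$, put $x=\sqrt{W/\sigma}\le1/2$. Then $\sqrt{\mu/\sigma}\ge\sqrt{1-x^2}-x\ge1-3x/2\ge e^{-3x}$, and $hx\le1$.

**Construction.** Parametrize this interval by
$$z(\vartheta)=z_0+(e^2-z_0)\cos^2(\vartheta/2),\qquad\mu(\vartheta)=\sigma z(\vartheta)^{1/h}.$$
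Let $\mathcal V$ be the de la Vallée Poussin mean that reproduces trigonometric polynomials of degree $D/2$. It has degree less than $D$, its Fourier multipliers lie in $[0,1]$, and its norm on continuous functions is at most $3$. Together with Favard's inequality [23, Chapter 7], this gives, for smooth $2\pi$-periodic $\Gamma$ and every integer $n\ge0$,
$$\|\Gamma-\mathcal V\Gamma\|_\infty\le2\pi(2/D)^n\|\Gamma^{(n)}\|_\infty.\tag{19}$$

The function $\Gamma_k(\vartheta)=p_{t\mu(\vartheta)}(k)$ is even, so we can define $c_j(y,k)$ by
$$\mathcal V\Gamma_k(\vartheta)=\sum_{j=0}^Dc_j(y,k)z(\vartheta)^j.$$
The $\Gamma_k$ are nonnegative and sum to one. Hence $\sum_kc_j(y,k)=\mathcal I(j=0)$, and at each frequency the absolute Fourier coefficients of the $\Gamma_k$ sum to at most one. Expanding the Chebyshev polynomials in powers of $z$ gives $\sum_{j,k}|c_j(y,k)|\le C_1^D$ for an absolute $C_1\ge1$. We fix $A\ge8(2+\ln C_1)$, so that in particular $C_1^D\le e^W$.

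**Error when $\delta\le\sqrt W$.** Let $|f|\le1$ and $\Gamma=\sum_kf(k)\Gamma_k$. For complex $\mu$,
$$\Big|\sum_kf(k)p_{t\mu}(k)\Big|\le e^{t(|\mu|-\operatorname{Re}\mu)}=e^{2t(\operatorname{Im}\sqrt\mu)^2}.$$
On a strip $|\operatorname{Im}\vartheta|\le c_1$ of absolute width, $\mu(\vartheta)$ has an analytic square root that is real on the real axis. It is $e\sqrt\sigma\cos(\vartheta/2)$ if $h=1$, and $\sqrt\sigma\,z(\vartheta)^{1/(2h)}$ otherwise. In both cases its derivative is bounded by $C\sqrt\sigma/h\le C\sqrt W$. So $|\Gamma(\vartheta)|\le\exp(CtW|\operatorname{Im}\vartheta|^2)$ on the strip.

For $1\le n\le W$, Cauchy's estimate with radius $c_1\sqrt{n/(sW)}$ gives $\|\Gamma^{(n)}\|_\infty\le(C\sqrt{nsW})^n$, and $\|\Gamma\|_\infty\le1$. With $n=\lfloor cW/s\rfloor$ and $c$ small, (19) is at most $2\pi e^{-n}$. Taking the supremum over $f$ bounds the first sum in $\beta$ by $Ce^{-cW/s}$. The second sum vanishes because $z=\bar z$.

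**Error when $\delta>\sqrt W$.** By (18) and the choice of $A$,
$$\beta\le1+2C_1^De^{2D\delta/\sqrt W}\le3e^{\delta^2/8}.$$
Hence
$$\mathbb E\big[\beta^2\,\mathcal I(\delta>\sqrt W)\big]\le9e^{-W/4}\,\mathbb Ee^{\delta^2/2}\le27e^{-W/4}.$$
This completes the proof of Lemma 2.
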